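\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P^n}
\newcommand{\T}{\mathcal T}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Projected Gradient Method on Symmetric Hadamard Manifolds:\\ Convergence and Curvature-Free Rates for Smooth Convex Problems}
\author{Claude}
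\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:}
We analyze the projected gradient method on symmetric Hadamard manifolds, such as the manifold of positive definite matrices, hyperbolic spaces and their products. The feasible set is any closed convex set. The objective $f$ is geodesically convex and has an $L$-Lipschitz gradient on the whole manifold. For a constant stepsize $\alpha\le c/L$, where $c>0$ is a universal constant, we prove that $f(p_N)-f(q)\le d^2(p_0,q)/(\alpha N)$ for every feasible point $q$. Neither this bound nor the stepsize involves the curvature, the dimension, a diameter or the size of the gradient. The same result holds for the intrinsic proximal gradient method. For every constant stepsize below $2/L$, and for Armijo backtracking with nonsummable trial stepsizes, we prove that the whole projected gradient sequence converges to a minimizer whenever one exists, without any boundedness assumption. The proofs show that convexity and smoothness force the gradient almost to commute with the direction to a comparison point. Examples show that the curvature-free bound fails without symmetry, and also when the assumptions on $f$ are imposed only on the feasible set.

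\medskip
\noindent
{\bf Keywords:} Hadamard manifolds; symmetric spaces; projected gradient method; proximal gradient method; iteration complexity.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min\{f(p):\ p\in C\},
\end{equation}
in which $C$ is a nonempty closed convex subset of a Hadamard manifold $\M$, and $f:\M\to\R$ is geodesically convex with an $L$-Lipschitz gradient. The projected gradient method moves from $p_k$ to $y_k=\exp_{p_k}(-\alpha\grad f(p_k))$ and returns to $C$ by the metric projection $\mathcal P_C$.

In Euclidean space, two facts make up the basic theory of this method. The iterates converge whenever a minimizer exists, also under an Armijo search along the feasible direction \cite{Iusem}. Moreover, for $\alpha\le1/L$, the error after $N$ steps is at most $R^2/(2\alpha N)$, where $R$ is the initial distance to the solution set \cite{BT}. On Hadamard manifolds, Ferreira, Gon\c calves, Gonz\'alez and Louzeiro \cite{FGGL} prove, without convexity, that accumulation points are stationary and that the best projection residual is $O(1/\sqrt N)$. They obtain convergence of the whole sequence for strictly convex objectives. They ask for such convergence under weaker assumptions, for sharper complexity bounds, and for a weaker condition on the trial stepsizes.

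The difficulty is specific to constrained problems. The usual comparison of a geodesic triangle with a flat one produces an error proportional to $\alpha^2\|\grad f(p_k)\|^2$ at each step. Without constraints these errors are summable. When a constraint is active, the gradient need not tend to zero, and each iteration makes an excursion of fixed length through a curved region outside $C$.

We show that the Euclidean theory nevertheless holds when $\M$ is a \emph{symmetric} Hadamard manifold. This class contains the manifold of symmetric positive definite (SPD) matrices, the hyperbolic spaces and their products. For such $\M$, and for $f$ convex with $L$-Lipschitz gradient on $\M$, our results are the following.

\begin{itemize}
\item There is a universal constant $c>0$ such that, for $0<\alpha\le c/L$,
\[
f(p_N)-f(q)\le\frac{(1+8\alpha L)\,d^2(p_0,q)}{2\alpha N},\qquad \forall\,q\in C,\quad N\ge1,
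\]
and $d(p_k,p^*)\le\sqrt2\,d(p_0,p^*)$ for every minimizer $p^*$ (Theorem~\ref{th:main}). No curvature bound, dimension, diameter or gradient norm appears. The result holds for the proximal gradient method applied to $f+h$, for any proper lower semicontinuous convex function $h$.

\item For every constant stepsize $\alpha<2/L$, and for the backtracking scheme of \cite{FGGL}, the whole projected gradient sequence converges to a minimizer whenever one exists (Theorem~\ref{th:back}). The feasible set and the solution set may be unbounded, and the trial stepsizes only need to be nonsummable. If they are bounded away from zero, the optimality gap and the best projection residual are both $o(1/N)$. These asymptotic estimates are not claimed to be uniform in $\M$.

\item The first result is false on general Hadamard surfaces. It is also false on the hyperbolic plane if convexity and the Lipschitz condition are required only on $C$ (Proposition~\ref{pr:ex}).
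\end{itemize}

The value of $c$ given by our proof is small, and we do not know whether it can be raised to $1$. The assumption on $f$ holds for the log-determinant and log-norm objectives of scaling problems \cite{BFGOWW}. Remark~\ref{rk:local} gives a local form of it, which covers Karcher means over bounded sets.

The proof matches two estimates in the same seminorm, which measures how far the gradient is from commuting with the direction to a comparison point. The first says that the error caused by replacing $y_k$ with $y_{k+1}$ in a Bregman distance is controlled by this seminorm (Proposition~\ref{pr:center}). The second says that the square of the seminorm is controlled by the gap in the gradient inequality for $f$ (Proposition~\ref{pr:gap}). That gap is discarded in the usual Euclidean proof. Here it pays for the curvature.

\medskip
\noindent{\bf Related work.}
Zhang and Sra \cite{ZS} give rates for geodesically convex problems with constants that depend on a lower curvature bound and on a diameter. The closest results to ours are \cite{MRCP} and \cite{BJJP}. The former proves linear convergence of the metric-projected method for strongly convex objectives, with a factor that depends on the curvature and on the size of the gradient. The latter proves sublinear and linear rates for the intrinsic proximal gradient method, also studied in \cite{Feng}, with constants that depend on the curvature and on a bounded region containing the iterates. Both allow more general manifolds than we do. For the unconstrained gradient method, convergence in the presence of an accumulation point is studied in \cite{WWLY}, and bounds on the iterates in \cite{MRP}. Stationarity results for retraction-based projections are given in \cite{XW}.

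Several ingredients have known antecedents. Our Lyapunov function is the Riemannian form of the Bregman distance of $\frac12\|\cdot\|^2-\alpha f$; related quantities appear in \cite{LAF} under cross-convexity assumptions. Lemma~\ref{le:hess}(i) is a differentiated form of the log-determinant representation of the squared distance, for which see \cite{WS}. Lemma~\ref{le:smooth} is akin to the self-concordance estimates of \cite{HNW}. That negative curvature restricts smooth convex functions was observed on hyperbolic space in \cite{CB}. Lemma~\ref{le:coco} adapts the standard proof of the Baillon--Haddad inequality \cite{BH}.

Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:dist} and~\ref{sec:cvx} prove the two estimates described above. Section~\ref{sec:pgm} applies them to the constant-stepsize and backtracking methods. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:con} concludes.

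\section{Preliminaries}\label{sec:pre}

Throughout, $\M$ is a finite-dimensional Hadamard manifold and convexity means geodesic convexity. Tangent spaces along a given geodesic are identified by parallel transport. We write $X\lesssim Y$ if $X$ is at most a \emph{universal} constant times $Y$. For $p,q,y\in\M$, set $\psi_y:=\frac12d^2(\cdot,y)$, so that $\grad\psi_y(p)=-\log_py$, and define
\begin{align*}
D(q,p)&:=f(q)-f(p)-\langle\grad f(p),\log_pq\rangle,\\
B_y(q,p)&:=\psi_y(q)-\psi_y(p)+\langle\log_py,\log_pq\rangle .
\end{align*}
The comparison law of cosines gives $B_y(q,p)\ge\frac12d^2(q,p)$. If $f$ is convex with $L$-Lipschitz gradient, then
\begin{equation}\label{eq:D}
0\le D(q,p)\le\tfrac L2\,d^2(q,p).
\end{equation}
For $z=\mathcal P_C(y)$ and $p,q\in C$ we have (see \cite[Section~2.1]{FGGL})
\begin{equation}\label{eq:proj}
\langle\log_zy,\log_zq\rangle\le0,\qquad d^2(p,z)\le\langle\log_py,\log_pz\rangle .
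\end{equation}

\subsection{Symmetric Hadamard manifolds}

Except in Section~\ref{sec:ex}, we make the following assumption.
\begin{itemize}
\item[{\bf (H1)}] $\M$ is symmetric, that is, its curvature tensor $\mathcal R$ is parallel.
\end{itemize}
For $u\in T_p\M$, let $A_u$ be the positive semidefinite square root of the operator $w\mapsto-\mathcal R(w,u)u$. Then $\|A_uw\|=\|A_wu\|$, and the map $u\mapsto A_u$ commutes with parallel transport. The Jacobi equation has constant coefficients. Solving it gives
\begin{equation}\label{eq:jac}
\Hess\psi_y(p)=A_u\coth A_u\quad(u=\log_py),\qquad
\frac{d}{ds}\exp_{x(s)}a(s)=\cosh(A_a)\,x'+\frac{\sinh A_a}{A_a}\,a',
\end{equation}
where $a$ is a vector field along a curve $x$ and $a'$ is its covariant derivative. The seminorm that drives the analysis is
\begin{equation}\label{eq:semi}
[a]_u^2:=\big\langle a,\min\{A_u^4,A_u\}\,a\big\rangle,\qquad a,u\in T_p\M,
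\end{equation}
where the minimum is taken eigenvalue by eigenvalue.

\subsection{SPD manifold and the matrix model}\label{sec:model}

Let $\Pn$ be the manifold of SPD matrices with the metric $\langle U,V\rangle_X=\tr(X^{-1}UX^{-1}V)$. Congruences are isometries. At the identity, $\exp_Iu=e^u$ and
\begin{equation}\label{eq:Amat}
A_u^2w=\tfrac14[u,[u,w]],\qquad \|A_uw\|=\tfrac12\|[u,w]\|_F,
\end{equation}
where $[u,w]=uw-wu$. We write $\Log$ for the matrix logarithm, and $\|\cdot\|_F$, $\|\cdot\|_4$, $\|\cdot\|_\op$ for the Frobenius, Schatten $4$- and operator norms. For $U\in T_X\Pn$, the quantity $\|X^{-1/2}UX^{-1/2}\|_\op$ is invariant under congruences and parallel transport.

By (H1), $\M=\R^m\times\M_1\times\dots\times\M_r$ with each $\M_i$ irreducible of noncompact type. Let $\mathfrak g_i=\mathfrak k_i\oplus\mathfrak p_i$ be the Cartan decomposition at a base point. The adjoint representation embeds $\M_i$ equivariantly as a complete totally geodesic submanifold of $\mathbb P^{n_i}$, where $n_i=\dim\mathfrak g_i$, isometrically up to a constant factor. It sends the base point to $I$ and $w\in\mathfrak p_i$ to the symmetric matrix $2\ad w$; see \cite[Section~2.6]{Eberlein}. If $a\in T_p\M$ has components $U_i\in T_{X_i}\mathbb P^{n_i}$, we set
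\[
\|a\|_\infty:=\max_{1\le i\le r}\|X_i^{-1/2}U_iX_i^{-1/2}\|_\op ,
\]
and $\|a\|_\infty:=0$ if $r=0$. This seminorm ignores the Euclidean factor and is invariant under parallel transport. By \eqref{eq:Amat}, $\|A_a\|_\op\le\|a\|_\infty$.

The quantities $\psi_y$, $B_y$, $\|a\|^2$ and $[a]_u^2$ are sums over the factors. Rescaling the metric of a factor multiplies its contribution to each of them by the same number. They are also unchanged by passing from $\M_i$ to $\mathbb P^{n_i}$. It therefore suffices to prove the estimates of the next section in $\Pn$, with $\|U\|_\infty=\|X^{-1/2}UX^{-1/2}\|_\op$ and with constants independent of $n$. The Euclidean factor contributes zero to the left-hand sides of those estimates.

\section{Estimates for the Squared Distance}\label{sec:dist}

In this section we study how $\psi_y$ and $B_y$ depend on the center $y$. For $y\in\Pn$ and $\sigma\in\R$, define
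\[
T_\sigma(y):=(I+e^\sigma y)^{-1},\qquad G_\sigma(y):=\big(T_\sigma(y)(I-T_\sigma(y))\big)^{1/2}.
\]
For a family of matrices $X_\sigma$, put $\|X\|_{L^2}^2:=\int_\R\|X_\sigma\|_F^2\,d\sigma$. The first lemma writes the Hessian of $\psi_y$ in terms of these resolvents.

\begin{lemma}\label{le:hess}
Write $T=T_\sigma(y)$ and $G=G_\sigma(y)$.
\begin{enumerate}
\item[(i)] We have $\int_\R G^2d\sigma=I$ and, for every symmetric matrix $w$,
\[
\Hess\psi_y(I)(w,w)=\int_\R\tr\big(Tw(I-T)w\big)\,d\sigma=\|w\|_F^2+\tfrac12\|[w,T]\|_{L^2}^2 .
\]
\item[(ii)] If $y$ moves with velocity $\dot y$ and $X:=y^{-1/2}\dot y\,y^{-1/2}$, then
\[
\dot T=-GXG,\qquad\|\dot T\|_{L^2}\le\|X\|_F,\qquad\|[\Log y,\dot T]\|_{L^2}\le2\|X\|_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $y$, with eigenvalues $e^{v_i}$. Then $T$ has entries $T_i=(1+e^{\sigma+v_i})^{-1}$. With $x=v_j-v_i$, direct integration gives
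\[
\int_\R T_i(1-T_j)\,d\sigma=\frac{x}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2 ,
\]
which equals $1$ at $x=0$. Multiply by $w_{ij}^2$ and sum over $i,j$. The odd term cancels, and \eqref{eq:jac} and \eqref{eq:Amat} give the first formula for the Hessian. The second follows from $\tr(Tw(I-T)w)=\tr(G^2w^2)+\frac12\|[w,T]\|_F^2$.

For (ii), note that $\dot T=-e^\sigma T\dot yT$ and $e^\sigma yT^2=G^2$. Since $G_i^2\le e^{-|\sigma+v_i|}$, we have $\int G_i^2G_j^2\,d\sigma\le(1+|x|)e^{-|x|}$. This is at most $1$, and its product with $x^2$ is at most $4$. The two bounds follow entry by entry.
\end{proof}

The Hessian of $\psi_y$ is unbounded on $\M$ unless $\M$ is flat. The next lemma shows that its variation with $y$ is bounded.

\begin{lemma}\label{le:smooth}
Let $p\in\M$, $a\in T_p\M$ and $y=\exp_pa$. The functions $x\mapsto\langle a,\log_px\rangle$ and $\psi_y-\psi_p$ have Hessians of norm at most $\|a\|_\infty$ at every point of $\M$.
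\end{lemma}

\begin{proof}
Let $y(s)=\exp_p(sa)$. The two functions are $-\partial_s\psi_{y(s)}|_{s=0}$ and $\int_0^1\partial_s\psi_{y(s)}\,ds$. It is thus enough to bound $\partial_s\Hess\psi_{y(s)}$. We may work in $\Pn$ and, after a congruence, at the point $I$. In Lemma~\ref{le:hess}(ii) we then have $\|X\|_\op=\|a\|_\infty$. Since $\|I-2T\|_\op\le1$,
\[
\big|\partial_s\Hess\psi_{y(s)}(I)(w,w)\big|=\Big|\int_\R\tr\big(XGw(I-2T)wG\big)d\sigma\Big|
\le\|a\|_\infty\int_\R\|wG\|_F^2\,d\sigma=\|a\|_\infty\|w\|_F^2 .\qedhere
\]
\end{proof}

We now prove the main geometric estimate. It is one-sided, and it places no restriction on the points $q$ and $\tilde y$.

\begin{proposition}\label{pr:center}
There is a universal constant $C_1$ with the following property. Let $p,q,\tilde y\in\M$, $u=\log_pq$, and $y=\exp_pa$ with $\|a\|_\infty\le1$. Then
\[
B_y(q,p)-B_{\tilde y}(q,p)\le C_1\big([a]_u^2+[a]_u\,d(y,\tilde y)\big).
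\]
\end{proposition}

\begin{proof}
By Section~\ref{sec:model} and the Cauchy--Schwarz inequality over the factors, we may take $\M=\Pn$, $p=I$, $q=e^u$ and $y=e^a$, with $\|a\|_\op\le1$. Let $\delta X:=[u,X]$. This map is a derivation, and it is self-adjoint for the Frobenius inner product.

\smallskip
\noindent\emph{Step 1: a quadratic formula for $B_y$.}
For $\tau\in(0,1]$, $\sigma\in\R$ and $Y\in\Pn$, put $W:=e^{\tau u-\sigma I}$ and
\[
\T(Y):=T_\sigma\big(e^{-\tau u/2}Ye^{-\tau u/2}\big)=W^{1/2}(W+Y)^{-1}W^{1/2}.
\]
Congruence by $e^{-\tau u/2}$ sends the point $e^{\tau u}$ to $I$, and the velocity of $\tau\mapsto e^{\tau u}$ to $u$. Taylor's formula along this geodesic and Lemma~\ref{le:hess}(i) give
\[
B_Y(q,I)=\tfrac12\|u\|_F^2+\tfrac12\int_0^1(1-\tau)\,\|\delta\T(Y)\|_{L^2}^2\,d\tau .
\]
In a Hilbert space, $\|Z\|^2-\|\tilde Z\|^2\le\|Z-\Xi\|^2+2\langle Z-\tilde Z,\Xi\rangle$, because the two sides differ by $\|\tilde Z-\Xi\|^2$. Apply this with $Z=\delta\T(y)$, $\tilde Z=\delta\T(\tilde y)$ and $\Xi=\delta\T(Y_1)$, where $Y_1$ is chosen below, and move $\delta$ across the inner product. Lemma~\ref{le:hess}(ii), integrated along a geodesic, gives $\|\T(y)-\T(\tilde y)\|_{L^2}\le d(y,\tilde y)$. Hence
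\begin{equation}\label{eq:red}
B_y(q,I)-B_{\tilde y}(q,I)\le\int_0^1\Big(\tfrac12\|\delta\T(y)-\delta\T(Y_1)\|_{L^2}^2+d(y,\tilde y)\,\|\delta^2\T(Y_1)\|_{L^2}\Big)d\tau .
\end{equation}

\noindent\emph{Step 2: smoothing.}
Let $\varrho(s)=(4\pi)^{-1/2}e^{-s^2/4}$. For $\tau\in(0,1]$, define the real symmetric matrices
\[
a_\tau:=e^{-\tau^2\delta^2}a=\int_\R e^{\mathrm i\tau su}\,a\,e^{-\mathrm i\tau su}\varrho(s)\,ds,\qquad Y_\tau:=e^{a_\tau}.
\]
Then $\|a_\tau\|_\op\le1$, so $e^{-1}I\preceq Y_\tau\preceq eI$. Integration by parts gives $\|\delta a_1\|_\op\le\int|\varrho'|\le1$. The matrix $N=\delta a_1$ is antisymmetric, and H\"older's inequality gives
\[
\|N\|_4^4=\tr\big((\delta a_1)N^3\big)=-\tr\big(a_1\,\delta(N^3)\big)\le3\|\delta^2a_1\|_F\|N\|_4^2 .
\]
Thus $\|\delta a_1\|_4^2\le3\|\delta^2a_1\|_F$.

For symmetric $b,b'$ of operator norm at most $1$, the exponential series and the Leibniz rule give $\|\delta e^b\|\le e\|\delta b\|$ in every Schatten norm, and
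\begin{gather*}
\|e^b-e^{b'}\|_F\le e\|b-b'\|_F,\qquad\|\delta^2e^b\|_F\le e\|\delta^2b\|_F+e\|\delta b\|_4^2,\\
\|\delta(e^b-e^{b'})\|_F\le e\|\delta(b-b')\|_F+e\|\delta b'\|_\op\|b-b'\|_F .
\end{gather*}
Consequently, $\|\delta Y_1\|_\op\le e$ and
\begin{gather}
\|\delta^2Y_1\|_F+\|\delta Y_1\|_4^2\lesssim\|\delta^2a_1\|_F,\label{eq:Y1}\\
\|\delta(Y_\tau-Y_1)\|_F+\|Y_\tau-Y_1\|_F\lesssim\|\delta(a_\tau-a_1)\|_F+\|a_\tau-a_1\|_F.\label{eq:Y2}
\end{gather}

\noindent\emph{Step 3: three bounds for fixed $\tau$.}
We claim that
\begin{align}
\|\delta\T(y)-\delta\T(Y_\tau)\|_{L^2}&\lesssim\tau^{-1}\|a-a_\tau\|_F,\label{eq:E1}\\
\|\delta\T(Y_\tau)-\delta\T(Y_1)\|_{L^2}&\lesssim\|\delta(a_\tau-a_1)\|_F+\|a_\tau-a_1\|_F,\label{eq:E2}\\
\|\delta^2\T(Y_1)\|_{L^2}&\lesssim\|\delta^2a_1\|_F.\label{eq:E3}
\end{align}

For \eqref{eq:E1}, let $Y$ run over the straight segment from $y$ to $Y_\tau$ in unit time. Then $e^{-1}I\preceq Y\preceq eI$, and the Riemannian speed is at most $e^2\|a-a_\tau\|_F$. Put $v=\Log(e^{-\tau u/2}Ye^{-\tau u/2})$. Operator monotonicity of the logarithm gives $\|v+\tau u\|_\op\le1$. Since
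\[
\tau\,\delta\dot\T=[v+\tau u,\dot\T]-[v,\dot\T],
\]
Lemma~\ref{le:hess}(ii) bounds $\tau\|\delta\dot\T\|_{L^2}$ by four times the speed. Integration gives \eqref{eq:E1}.

For the other two bounds, let $e^{-1}I\preceq Y\preceq eI$, $Q:=(W+Y)^{-1}$ and $\Gamma:=W^{1/2}Q$. Then $\Gamma^\top\Gamma=QWQ\preceq Q\preceq eI$. Also $QWQ=\partial_\sigma Q$, so $\int\Gamma^\top\Gamma\,d\sigma=Y^{-1}$. Therefore, for a matrix $X$ independent of $\sigma$ and any bounded family $J_\sigma$,
\begin{equation}\label{eq:kato}
\|\Gamma XJ\|_{L^2}\le\sqrt e\,\|X\|_F\,\sup_\sigma\|J_\sigma\|_\op .
\end{equation}
Since $\delta$ annihilates functions of $W$, we have $\delta\T(Y)=-\Gamma(\delta Y)\Gamma^\top$. Use the subscripts $\tau$ and $1$ for the matrices associated with $Y_\tau$ and $Y_1$. Then
\[
\delta\T(Y_1)-\delta\T(Y_\tau)=\Gamma_\tau\,\delta(Y_\tau-Y_1)\,\Gamma_\tau^\top+(\Gamma_\tau-\Gamma_1)(\delta Y_1)\Gamma_\tau^\top+\Gamma_1(\delta Y_1)(\Gamma_\tau-\Gamma_1)^\top ,
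\]
and $\Gamma_\tau-\Gamma_1=-\Gamma_\tau(Y_\tau-Y_1)Q_1$. Apply \eqref{eq:kato} to the first two terms and to the transpose of the third. With $\|\delta Y_1\|_\op\le e$ and \eqref{eq:Y2}, this gives \eqref{eq:E2}.

Finally, $N_1:=\delta Y_1$ is antisymmetric, so
\[
\delta^2\T(Y_1)=-\Gamma_1(\delta^2Y_1)\Gamma_1^\top-2\,\Gamma_1N_1Q_1N_1^\top\Gamma_1^\top,\qquad
0\preceq\Gamma_1N_1Q_1N_1^\top\Gamma_1^\top\preceq e\,\Gamma_1N_1N_1^\top\Gamma_1^\top .
\]
The Frobenius norm is monotone on positive semidefinite matrices, and $\|N_1N_1^\top\|_F=\|N_1\|_4^2$. Thus \eqref{eq:kato} and \eqref{eq:Y1} give \eqref{eq:E3}.

\smallskip
\noindent\emph{Step 4: integration in $\tau$.}
In an eigenbasis of $u$, the map $\delta$ multiplies the $(i,j)$ entry by $u_i-u_j$. For $x=|u_i-u_j|$,
\[
\int_0^1\Big(\frac{(1-e^{-\tau^2x^2})^2}{\tau^2}+(1+x^2)\big(e^{-\tau^2x^2}-e^{-x^2}\big)^2\Big)d\tau+x^4e^{-2x^2}\lesssim\min\{x^4,x\}.
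\]
For $x\le1$ this follows from $1-e^{-s}\le s$, and for $x\ge1$ from the substitution $s=\tau x$. The corresponding eigenvalue of $A_u$ is $x/2$. Hence the squares of the right-hand sides of \eqref{eq:E1}--\eqref{eq:E3} have integrals $\lesssim[a]_u^2$ over $\tau\in(0,1]$. Substituting in \eqref{eq:red} finishes the proof.
\end{proof}

\section{Convex Functions with Lipschitz Gradient}\label{sec:cvx}

In this section and the next, we also assume the following.
\begin{itemize}
\item[{\bf (H2)}] $f$ is convex on $\M$, and $\grad f$ is Lipschitz continuous on $\M$ with constant $L>0$.
\end{itemize}
We first show that the Lipschitz condition bounds the gradient itself in the seminorm $\|\cdot\|_\infty$. Convexity is not needed for this.

\begin{lemma}\label{le:hol}
For every $p\in\M$, we have $\|\grad f(p)\|_\infty\le8L$.
\end{lemma}

\begin{proof}
By homogeneity, take $p$ to be the base point. Let $g\in\mathfrak p_i$ be a nonzero component of $\grad f(p)$, and let $\mathfrak a\subset\mathfrak p_i$ be a maximal abelian subspace containing $g$. Then $\|\ad g\|_\op=|\chi(g)|$ for some restricted root $\chi$. Write $\chi=\nu\langle H,\cdot\rangle$ with $H\in\mathfrak a$ a unit vector and $\nu>0$. The subalgebra $\mathfrak{sl}(2,\R)$ attached to $\chi$ \cite[Proposition~6.52]{Knapp} gives a complete totally geodesic surface $\Sigma$ through $p$, tangent to $H$, with constant curvature $-\nu^2$.

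The gradient of $f|_\Sigma$ is $L$-Lipschitz, and its value $g_\Sigma$ at $p$ satisfies $\nu\|g_\Sigma\|\ge|\chi(g)|$. Take a circle in $\Sigma$ through $p$ that encloses area $\pi/\nu^2$. Its radius is $\nu^{-1}\operatorname{arccosh}(3/2)$ and its length is $\pi\sqrt5/\nu$. By the Gauss--Bonnet theorem, parallel transport around it sends $g_\Sigma$ to $-g_\Sigma$. Therefore $2\|g_\Sigma\|\le\pi\sqrt5\,L/\nu$, and $\|2\ad g\|_\op\le\pi\sqrt5\,L\le8L$.
\end{proof}

The next lemma is a cocoercivity inequality. Its second term vanishes in flat space.

\begin{lemma}\label{le:coco}
Let $x,x'\in\M$, $w=\log_xx'$, $g=\grad f(x)$, $g'=\grad f(x')$ and $S=A_w/\sinh A_w$. Then
\[
\max\big\{\|g'-g\|^2,\ \|(I-S)g\|^2\big\}\le36L\,\langle g'-g,w\rangle .
\]
\end{lemma}

\begin{proof}
The function $D(\cdot,x)$ is nonnegative. By Lemmas~\ref{le:smooth} and~\ref{le:hol}, its gradient is $9L$-Lipschitz. By \eqref{eq:jac}, that gradient equals $g'-Sg$ at $x'$. A gradient step from $x'$ with stepsize $1/(9L)$ therefore shows that $\|g'-Sg\|^2\le18L\,D(x',x)$. In the same way, $\|g-Sg'\|^2\le18L\,D(x,x')$. Since $D(x',x)+D(x,x')=\langle g'-g,w\rangle$, adding and using the parallelogram law gives
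\[
\|(I+S)(g'-g)\|^2+\|(I-S)(g'+g)\|^2\le36L\,\langle g'-g,w\rangle .
\]
Both bounds follow from $0\preceq S\preceq I$ and $2g=(g'+g)-(g'-g)$.
\end{proof}

Applying this inequality at all dyadic scales gives exactly the seminorm of Proposition~\ref{pr:center}.

\begin{proposition}\label{pr:gap}
There is a universal constant $C_2$ such that, for all $p,q\in\M$ and $u=\log_pq$,
\[
[\grad f(p)]_u^2\le C_2L\,D(q,p).
\]
\end{proposition}

\begin{proof}
Let $g=\grad f(p)$. For $j\ge1$, put $g_j=\grad f(\exp_p(2^{-j}u))$ and $\mu_j=\langle g_j-g_{j+1},u\rangle\ge0$. The derivative of $\tau\mapsto f(\exp_p(\tau u))$ is nondecreasing, so
\[
\sum_{j\ge1}\mu_j=\langle g_1-g,u\rangle\le2D(q,p).
\]
Let $\omega(x)=1-x/\sinh x\in[0,1]$ and $\omega_j=\omega(2^{-j-1}A_u)$. By Lemma~\ref{le:coco}, both $\|g_j-g_{j+1}\|^2$ and $\|\omega_jg_j\|^2$ are at most $18L\,2^{-j}\mu_j$. Since $g_j\to g$,
\[
2^{j/2}\|\omega_jg\|\le2^{j/2}\Big(\|\omega_jg_j\|+\sum_{i\ge j}\|g_i-g_{i+1}\|\Big)\lesssim\sqrt L\,\sum_{i\ge j}2^{-(i-j)/2}\sqrt{\mu_i}.
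\]
Young's convolution inequality gives $\sum_{j\ge1}2^j\|\omega_jg\|^2\lesssim L\,D(q,p)$. It remains to check that
\[
\min\{x^4,x\}\lesssim\sum_{j\ge1}2^j\omega(2^{-j-1}x)^2,\qquad x\ge0 .
\]
For $x\le8$, use the term $j=1$. For $x>8$, use the term with $1<2^{-j-1}x\le2$.
\end{proof}

\section{Projected Gradient Method on Symmetric Hadamard Manifolds}\label{sec:pgm}

We now combine the two estimates. We treat small constant stepsizes first, and then the general stepsize rules.

\subsection{Projected Gradient Method with Constant Step Size}

Here the analysis covers composite problems at no extra cost. Let $h:\M\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and put $F:=f+h$. Let $F^*$ be the infimum of $F$ and $\Omega^*$ its set of minimizers. We write $\xi\in\partial F(p)$ if $F(q)\ge F(p)+\langle\xi,\log_pq\rangle$ for all $q\in\M$.

\begin{algorithm}[H]
\caption{Projected (Proximal) Gradient Method with Constant Step Size}\label{alg:1}
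\begin{algorithmic}[1]
\State Take $\alpha>0$ and $p_0\in\dom h$.
\State For $k=0,1,\dots$, set
\[
y_k:=\exp_{p_k}(-\alpha\grad f(p_k)),\qquad p_{k+1}:=\argmin_{x\in\M}\{\alpha h(x)+\psi_{y_k}(x)\}.
\]
\end{algorithmic}
\end{algorithm}

The minimizer in Step~2 exists and is unique \cite[Section~2.2]{Bacak}. If $h$ is the indicator function of $C$, then $p_{k+1}=\mathcal P_C(y_k)$, which is the constant-stepsize method of \cite{FGGL}. Our Lyapunov function is
\begin{equation}\label{eq:V}
V_k(q):=B_{y_k}(q,p_k)-\alpha D(q,p_k)=\psi_{y_k}(q)-\psi_{y_k}(p_k)-\alpha\big(f(q)-f(p_k)\big).
\end{equation}

\begin{lemma}\label{le:step}
Assume {\bf (H1)} and {\bf (H2)}, let $0<\alpha\le1/L$, and put $r_k:=d(p_k,p_{k+1})$. For every $q\in\dom h$,
\begin{gather}
\tfrac12(1-\alpha L)\,d^2(q,p_k)\le V_k(q)\le\tfrac12(1+8\alpha L)\,d^2(q,p_k),\label{eq:Vb}\\
\alpha F(p_{k+1})+V_k(p_{k+1})+B_{y_k}(q,p_{k+1})\le\alpha F(q)+V_k(q).\label{eq:three}
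\end{gather}
Moreover, $r_k^2\le2\alpha(F(p_k)-F(p_{k+1}))$, and there is $\xi_{k+1}\in\partial F(p_{k+1})$ with $\|\xi_{k+1}\|\le(1+9\alpha L)r_k/\alpha$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{le:smooth} and~\ref{le:hol}, the gradient of $\psi_{y_k}-\psi_{p_k}$ is $8\alpha L$-Lipschitz. Hence
\[
\tfrac12d^2(q,p_k)\le B_{y_k}(q,p_k)\le\tfrac12(1+8\alpha L)\,d^2(q,p_k),
\]
and \eqref{eq:D} gives \eqref{eq:Vb}. Optimality of $p_{k+1}$ along the geodesic to $q$, together with convexity of $h$, gives
\begin{equation}\label{eq:opt}
\alpha h(q)\ge\alpha h(p_{k+1})+\langle\log_{p_{k+1}}y_k,\log_{p_{k+1}}q\rangle .
\end{equation}
This is \eqref{eq:three}, because $\alpha F+V_k$ and $\alpha h+\psi_{y_k}$ differ by a constant. Taking $q=p_k$ gives the bound on $r_k^2$.

By \eqref{eq:opt} and convexity of $f$, the vector $\xi_{k+1}:=-\alpha^{-1}\grad V_k(p_{k+1})$ lies in $\partial F(p_{k+1})$. The gradient of $V_k-\psi_{p_k}$ is $9\alpha L$-Lipschitz and vanishes at $p_k$. Since $\|\grad\psi_{p_k}(p_{k+1})\|=r_k$, the bound on $\xi_{k+1}$ follows.
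\end{proof}

Inequality \eqref{eq:three} does not telescope, because its left-hand side is centered at $y_k$ while $V_{k+1}$ is centered at $y_{k+1}$. Propositions~\ref{pr:center} and~\ref{pr:gap} allow us to change the center, and this gives the main result.

\begin{theorem}\label{th:main}
There is a universal constant $c\in(0,1/16]$ with the following property. Assume {\bf (H1)} and {\bf (H2)}, and let $\{p_k\}$ be generated by Algorithm~\ref{alg:1} with $0<\alpha\le c/L$. Then, for all $q\in\dom h$, $k\ge0$ and $N\ge1$,
\begin{gather}
V_{k+1}(q)+\alpha\big(F(p_{k+1})-F(q)\big)\le V_k(q),\label{eq:lyap}\\
F(p_N)-F(q)\le\frac{(1+8\alpha L)\,d^2(p_0,q)}{2\alpha N}\le\frac{d^2(p_0,q)}{\alpha N}.\label{eq:rate}
\end{gather}
In particular, $F(p_k)\to F^*$. If $\Omega^*\ne\varnothing$, then $\{p_k\}$ converges to a point of $\Omega^*$, and for every $p^*\in\Omega^*$,
\begin{equation}\label{eq:more}
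d(p_k,p^*)\le\sqrt2\,d(p_0,p^*),\qquad\min_{1\le j\le2N}\|\xi_j\|\le\frac{3\,d(p_0,p^*)}{\alpha N}.
\end{equation}
\end{theorem}

\begin{proof}
Let $C_3=C_1+9C_1^2$ and $c=\min\{1/16,\,1/(C_2C_3)\}$. Put $a_k=-\alpha\grad f(p_k)$. Lemma~\ref{le:hol} gives $\|a_k\|_\infty\le1$.

We first bound $d(y_k,y_{k+1})$. Let $x(s)$, $s\in[0,1]$, be the geodesic from $p_k$ to $p_{k+1}$, and let $a(s)=(1-s)a_k+sa_{k+1}$ in a parallel frame. Then $\|A_{a(s)}\|_\op\le1$ and $\|a'\|\le\alpha Lr_k$. The curve $\exp_{x(s)}a(s)$ joins $y_k$ to $y_{k+1}$, so \eqref{eq:jac} gives
\[
d(y_k,y_{k+1})\le(\cosh1+\alpha L\sinh1)\,r_k\le3r_k .
\]
Let $u=\log_{p_{k+1}}q$. Applying Propositions~\ref{pr:center} and~\ref{pr:gap} at the point $p_{k+1}$, we obtain
\begin{align*}
B_{y_{k+1}}(q,p_{k+1})-B_{y_k}(q,p_{k+1})
&\le C_1\big([a_{k+1}]_u^2+3r_k[a_{k+1}]_u\big)\\
&\le C_3[a_{k+1}]_u^2+\tfrac14r_k^2\\
&\le C_2C_3\,\alpha^2L\,D(q,p_{k+1})+\tfrac14r_k^2\\
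&\le\alpha D(q,p_{k+1})+V_k(p_{k+1}).
\end{align*}
The last line uses the choice of $c$ and \eqref{eq:Vb}. By \eqref{eq:V}, this says that
\[
V_{k+1}(q)\le B_{y_k}(q,p_{k+1})+V_k(p_{k+1}),
\]
and \eqref{eq:three} yields \eqref{eq:lyap}. Sum \eqref{eq:lyap} over $k<N$. Since $\{F(p_k)\}$ is nonincreasing, \eqref{eq:Vb} gives \eqref{eq:rate}.

Now let $p^*\in\Omega^*$. By \eqref{eq:lyap}, $\{V_k(p^*)\}$ is nonincreasing, and \eqref{eq:Vb} gives the first bound in \eqref{eq:more}. Thus $\{p_k\}$ has an accumulation point $\bar p$, which lies in $\Omega^*$ by lower semicontinuity. The nonincreasing sequence $\{V_k(\bar p)\}$ has a subsequence tending to zero, so $p_k\to\bar p$ by \eqref{eq:Vb}. Finally,
\[
\sum_{k=N}^{2N-1}r_k^2\le2\alpha\big(F(p_N)-F^*\big)\le\frac{2d^2(p_0,p^*)}{N}.
\]
One of these $r_k$ is therefore at most $\sqrt2\,d(p_0,p^*)/N$, and Lemma~\ref{le:step} gives the second bound in \eqref{eq:more}.
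\end{proof}

Under quadratic growth, Lemma~\ref{le:step} alone gives a curvature-free linear rate at the usual stepsize.

\begin{corollary}
Assume {\bf (H1)} and {\bf (H2)}, and let $\alpha=1/L$. Suppose that $\Omega^*\ne\varnothing$ and that $F-F^*\ge\frac\mu2d^2(\cdot,\Omega^*)$ for some $\mu\in(0,L]$. Then
\[
F(p_k)-F^*\le\Big(1-\frac{\mu}{36L}\Big)^k\big(F(p_0)-F^*\big),\qquad\forall\,k\ge0 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:Vb} and \eqref{eq:three}, $F(p_{k+1})\le F(q)+\frac{9L}2d^2(q,p_k)$. Take $q$ at the fraction $\theta=\mu/(18L)$ of the geodesic from $p_k$ to $\mathcal P_{\Omega^*}(p_k)$. Convexity and quadratic growth then give the contraction factor $1-\theta+9L\theta^2/\mu=1-\mu/(36L)$.
\end{proof}

\subsection{Projected Gradient Method with Backtracking Step Size}

We return to problem~\eqref{eq:prob}, with optimal value $f^*$ and solution set $\Omega^*$. The following scheme is the backtracking method of \cite{FGGL}. The parameters $t_k$ may vary arbitrarily between two bounds, so safeguarded Barzilai--Borwein rules are included.

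\begin{algorithm}[H]
\caption{Projected Gradient Method with Backtracking}\label{alg:2}
\begin{algorithmic}[1]
\State Take $\rho,\beta\in(0,1)$, $0<t_{\min}\le t_{\max}$ and $p_0\in C$. Repeat Steps 2 and 3 for $k=0,1,\dots$.
\State Pick $t_k\in[t_{\min},t_{\max}]$ and $\bar\lambda_k\in(0,1]$. Set $z_k:=\mathcal P_C(\exp_{p_k}(-t_k\grad f(p_k)))$ and $v_k:=\log_{p_k}z_k$.
\State Set $p_{k+1}:=\exp_{p_k}(\lambda_kv_k)$, where $\lambda_k$ is the largest $\lambda\in\{\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\dots\}$ such that
\begin{equation}\label{eq:arm}
f(\exp_{p_k}(\lambda v_k))\le f(p_k)+\rho\lambda\langle\grad f(p_k),v_k\rangle .
\end{equation}
\end{algorithmic}
\end{algorithm}

By \eqref{eq:proj}, $\|v_k\|^2\le-t_k\langle\grad f(p_k),v_k\rangle$. As in \cite{FGGL}, it follows from \eqref{eq:D} that \eqref{eq:arm} holds whenever $0<\lambda\le\min\{1,2(1-\rho)/(Lt_k)\}$. Hence
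\begin{equation}\label{eq:lam}
\lambda_k\ge\min\{\bar\lambda_k,\ 2\beta(1-\rho)/(Lt_{\max})\}.
\end{equation}
The projected gradient method with any constant stepsize $\alpha\in(0,2/L)$ is the special case $t_k=\alpha$, $\bar\lambda_k=1$, $\rho=1-\alpha L/2$.

\begin{theorem}\label{th:back}
Assume {\bf (H1)}, {\bf (H2)} and $\Omega^*\ne\varnothing$. Let $\{p_k\}$ be generated by Algorithm~\ref{alg:2} with $\sum_k\bar\lambda_k=\infty$. Then $\{p_k\}$ converges to a point of $\Omega^*$. If $\inf_k\bar\lambda_k>0$, then also
\[
f(p_N)-f^*=o(1/N),\qquad\min_{0\le k\le N}d(p_k,z_k)=o(1/N).
\]
\end{theorem}

\begin{proof}
Fix $q\in\Omega^*$. In this proof, $K$ denotes constants that may depend on $\M$, the problem, $p_0$ and the parameters, but not on $k$. Put
\[
d_k=d(p_k,q),\qquad\Delta_k=f(p_k)-f^*,\qquad\varepsilon_k=\Delta_k-\Delta_{k+1}\ge0 .
\]
For fixed $k$, write $a=-t_k\grad f(p_k)$, $y=\exp_{p_k}a$, $v=v_k$, $u=\log_{p_k}q$ and $D=D(q,p_k)$. Then
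\begin{equation}\label{eq:basic}
\langle a,u\rangle=t_k(\Delta_k+D),\qquad\lambda_k\|v\|^2\le\lambda_k\langle a,v\rangle\le t_{\max}\varepsilon_k/\rho .
\end{equation}
Inequality \eqref{eq:arm} holds at $\lambda=\min\{1,2(1-\rho)/(Lt_{\max})\}$, so $\|v\|^2\le K\Delta_k\le K$.

Let $w^\circ$ denote the component of a tangent vector $w$ orthogonal to the Euclidean factor. By homogeneity, $\|w^\circ\|$ and $\|w\|_\infty$ are equivalent, uniformly on $\M$. In particular, Lemma~\ref{le:hol} gives $\|a^\circ\|\le K$.

\smallskip
\noindent\emph{Step 1: moving the projection inequality to $p_k$.}
For $s\in[0,1]$, let $x(s)=\exp_{p_k}(sv)$, $a_s=\log_{x(s)}y$ and $u_s=\log_{x(s)}q$, in a parallel frame. Let $\phi(x)=x\coth x-1\in[0,x]$. By \eqref{eq:jac},
\[
a_s'=-v-\phi(A_{a_s})v,\qquad u_s'=-v-\phi(A_{u_s})v .
\]
The triangle inequality in $\M_1\times\dots\times\M_r$ gives $\|A_{a_s}\|_\op\le K$ and $\|A_{u_s}\|_\op\le K(1+d_k)$. Hence
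\begin{equation}\label{eq:us}
\|a_s-a\|\le K\|v\|,\qquad\|u_s-u\|\le K(1+d_k)\|v\| .
\end{equation}
By the bilinearity of the commutator in \eqref{eq:Amat},
\[
\|A_{a_s}u_s\|=\|A_{u_s}a_s\|\le\|A_ua\|+\|A_a(u_s-u)\|+\|A_{u_s}(a_s-a)\|\le\|A_ua\|+K(1+d_k)\|v\| .
\]
It follows that
\[
-\frac{d}{ds}\langle a_s,u_s\rangle\le\langle v,u\rangle+\langle v,a\rangle+2\|v\|\,\|A_ua\|+K(1+d_k)\|v\|^2 .
\]
At $s=1$ we have $\langle a_s,u_s\rangle\le0$, by \eqref{eq:proj}. Integrating and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:vu}
t_{\min}(\Delta_k+D)\le\langle v,u\rangle+\langle v,a\rangle+2\|v\|\,\|A_ua\|+K(1+d_k)\|v\|^2 .
\end{equation}

\noindent\emph{Step 2: absorbing the commutator.}
Split the spectrum of $A_u$ at $1$. By \eqref{eq:semi} and Proposition~\ref{pr:gap},
\[
\|A_ua\|^2\le\|a^\circ\|\,[a]_u+\|A_u\|_\op\,[a]_u^2\le K\big(D^{1/2}+d_kD\big).
\]
Young's inequality then gives $2\|v\|\,\|A_ua\|\le t_{\min}D+K\|v\|^{4/3}+Kd_k\|v\|^2$, so $D$ cancels in \eqref{eq:vu}. On the other hand, $d_{k+1}^2=d_k^2-2\int_0^{\lambda_k}\langle v,u_s\rangle\,ds$. With \eqref{eq:basic} and \eqref{eq:us}, we conclude that
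\begin{equation}\label{eq:fej}
d_{k+1}^2\le d_k^2-2t_{\min}\lambda_k\Delta_k+K(1+d_k)\varepsilon_k+K\lambda_k\|v_k\|^{4/3}.
\end{equation}

\noindent\emph{Step 3: summation.}
Let $\Lambda_k=1+\sum_{j<k}\lambda_j$. By \eqref{eq:lam}, $\Lambda_k\to\infty$. For every $b>0$ we have $\|v_k\|^{4/3}\le b\|v_k\|^2+b^{-2}$. Take $b$ to be a small fixed multiple of $\Lambda_{k+1}$. By \eqref{eq:basic}, the last term of \eqref{eq:fej} is then at most
\[
t_{\min}\Lambda_{k+1}\varepsilon_k+K\lambda_k/\Lambda_{k+1}^2 .
\]
Since $\Lambda_{k+1}\Delta_{k+1}-\Lambda_k\Delta_k=\lambda_k\Delta_k-\Lambda_{k+1}\varepsilon_k$, the numbers $E_k:=1+d_k^2+t_{\min}\Lambda_k\Delta_k$ satisfy
\[
E_{k+1}\le(1+K\varepsilon_k)E_k+K\lambda_k/\Lambda_{k+1}^2-t_{\min}\lambda_k\Delta_k .
\]
Here $\sum_k\varepsilon_k\le\Delta_0$ and $\sum_k\lambda_k/\Lambda_{k+1}^2\le1$. Dividing by the convergent products $\prod_{j\le k}(1+K\varepsilon_j)$ shows that $\{E_k\}$ converges and that $\sum_k\lambda_k\Delta_k<\infty$.

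As $\{\Delta_k\}$ is nonincreasing and $\Lambda_k\to\infty$, we get $\Delta_k\to0$. For $k>m$ we have $\Lambda_k\Delta_k\le\Lambda_m\Delta_k+\sum_{j\ge m}\lambda_j\Delta_j$, so $\Lambda_k\Delta_k\to0$. Therefore $\{d(p_k,q)\}$ converges for every $q\in\Omega^*$. In particular, $\{p_k\}$ has an accumulation point $\bar p$, and $\bar p\in\Omega^*$. Taking $q=\bar p$ gives $p_k\to\bar p$.

If $\inf_k\bar\lambda_k>0$, then $\inf_k\lambda_k>0$ by \eqref{eq:lam}, and so $\Delta_N=o(1/N)$. By \eqref{eq:basic}, $\sum_{k=N}^{2N}\|v_k\|^2\le K\Delta_N=o(1/N)$, which gives the last assertion.
\end{proof}

\begin{remark}\label{rk:local}
The proofs use (H2) only on the set
\[
\mathcal U=\{\exp_pa:\ p\in\dom h,\ \|a\|_\infty<8\},
\]
where $\dom h=C$ in the projected case. This set is convex, by monotonicity and homogeneity of the weighted matrix geometric mean. Lemmas~\ref{le:hol} and~\ref{le:coco} are applied only at points of $\dom h$. The circle in Lemma~\ref{le:hol} stays in $\mathcal U$, because its diameter is less than $2/\nu$ and unit vectors tangent to $\Sigma$ have $\|\cdot\|_\infty\le4\nu$, the Cartan integers being at most $4$. The gradient step in Lemma~\ref{le:coco} has $\|\cdot\|_\infty\le16/9$, because $x/\sinh x$ is a characteristic function and so $S$ is an average of unitary conjugations. For the Karcher objective $\sum_i\psi_{q_i}$ on $\Pn$, \eqref{eq:jac} bounds the Hessian at $x$ by $\sum_i(1+\|\log_xq_i\|_\infty)$. This is bounded on $\mathcal U$ when $C$ is bounded.
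\end{remark}

\section{Necessity of the Assumptions}\label{sec:ex}

The next result shows that Theorem~\ref{th:main} needs both the symmetry of $\M$ and some control of $f$ outside $C$.

\begin{proposition}\label{pr:ex}
Let $\alpha>0$ and $N\ge1$. In each of the following settings there is an instance of \eqref{eq:prob}, with a unique solution $p^*$, on which the projected gradient method with stepsize $\alpha$ satisfies $f(p_N)-f^*\ge\frac14d^2(p_0,p^*)>0$:
\begin{enumerate}
\item[(i)] $\M$ is the hyperbolic plane, and $f$ is convex with $1$-Lipschitz gradient on $C$;
\item[(ii)] $\M$ is a Hadamard surface, and {\bf (H2)} holds with $L=3/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In curvature $-1$, let $C$ be a complete geodesic with Fermi coordinates $(s,n)$, and let $f=s^2/2+bn$ with $b>0$. Along $C$ the gradient is $(s,b)$ in a parallel frame. For $s_k>0$, hyperbolic trigonometry in the right triangle $p_k,y_k,p_{k+1}$ gives
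\[
0\le\tanh(s_k-s_{k+1})=\frac{s_k}{\sqrt{s_k^2+b^2}}\,\tanh\Big(\alpha\sqrt{s_k^2+b^2}\Big)\le\frac{s_k}b .
\]
Starting from $s_0=1$, we get $s_N\to1$ as $b\to\infty$.

(ii) Let $|\cdot|$, $\nabla$ and $\Delta$ be the Euclidean norm, gradient and Laplacian on $\R^2$. For $\eta\in(0,1]$, put
\[
s(x_1)=\sqrt{x_1^2+\eta^2},\qquad m(x)=1+|x|^2+s(x_1),\qquad w=\tfrac1{20}\log m\ge0,
\]
and give $\R^2$ the complete metric $e^{2w}|dx|^2$. Since $|\nabla m|^2\le4m$ and $\Delta m=4+s''$, we have $\Delta w\ge s''/(20m)$. The curvature $-e^{-2w}\Delta w$ is therefore negative. Both axes are geodesics, by reflection, so $C=\{x_2\ge0\}$ is convex.

Let $f(x)=\frac12|x+(0,1)|^2$, whose minimizer over $C$ is $p^*=0$. In coordinates, its Riemannian Hessian is
\[
I-\nabla w\,\nabla f^\top-\nabla f\,\nabla w^\top+(\nabla w^\top\nabla f)I .
\]
Since $|\nabla w|\,|\nabla f|\le\sqrt2/10$, this matrix lies between $\frac12I$ and $\frac32I$. Thus (H2) holds with $L=3/2$.

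Parametrize $\partial C$ by arclength $r$ from the origin, and view $f$ and $\psi_y$ as functions of this parameter. For $r$ near $0$, the gradient step from $r$ ends at a point $y(r)\notin C$. Its projection $z(r)\in\partial C$ solves $\psi_{y(r)}'(z)=0$, whereas $\psi_{y(r)}'(r)=\alpha f'(r)$. Implicit differentiation gives
\[
z'(0)=1-\alpha f''(0)/H,\qquad H:=\psi_{y(0)}''(0),\qquad f''(0)=e^{-2w(0)}.
\]
The segment from $0$ to $y(0)$ lies on the axis $x_1=0$, where $s''=1/\eta$. As $\eta\to0$, its length tends to $\alpha$ and the curvature along it tends uniformly to $-\infty$. Hessian comparison gives $H\to\infty$. Therefore
\[
\lim_{\eta\to0}\ \lim_{\partial C\ni p_0\to p^*}\frac{f(p_N)-f^*}{d^2(p_0,p^*)}=\lim_{\eta\to0}\tfrac12f''(0)\,z'(0)^{2N}=\tfrac12 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

For convex objectives with Lipschitz gradient on a symmetric Hadamard manifold, the projected gradient method has the two basic properties of its Euclidean counterpart. It converges whenever a solution exists, under both stepsize rules of \cite{FGGL}. With stepsize at most $c/L$, it attains the Euclidean $O(1/N)$ bound with no geometric penalty, and so does the proximal gradient method. Two questions remain open here. The first is whether the curvature-free bound holds for all stepsizes below $2/L$. The second is whether it holds on homogeneous Hadamard manifolds that are not symmetric.

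\end{document}
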